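\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\z{{\mathbf{z}}}
\def\w{{\mathbf{w}}}
\def\v{{\mathbf{v}}}
\def\g{{\mathbf{g}}}
\def\A{{\mathbf{A}}}
\def\G{{\mathbf{G}}}
\def\I{{\mathbf{I}}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}

\title{From a One-Round Inequality to the Regret of Oja's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber bounded the regret of Oja's algorithm on symmetric matrices with a common eigenvector in two ways: by a reduction to multiplicative weights, and by estimating the length of the unnormalized iterate from above and from below. We obtain both of his bounds, at full strength, from a single inequality for the overlap of the current unit iterate with the eigenvector. The scalar estimates are the classical ones, and the simplification lies in the argument around them. We also show that the regret bound implies its own one-round form, which determines the optimal constant. Applications to optimization over the unit sphere follow without a semidefinite relaxation.
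\end{abstract}

\section{Introduction}
Oja's algorithm \cite{oja} is among the cheapest methods for tracking a leading eigenvector. It stores one unit vector $\z_t$ and spends one matrix-vector product on each incoming matrix $\A_t$, see Algorithm~\ref{alg:oja}. Most of its theory concerns independent random inputs. For arbitrary inputs one regards $\z_t^{\top}\A_t\z_t$ as the gain on round $t$, and measures the regret against a unit vector $\v$:
\begin{align*}
R_T(\v):=\sum_{t=1}^T\left(\v^{\top}\A_t\v-\z_t^{\top}\A_t\z_t\right).
\end{align*}

Garber \cite{garber} proved two bounds on this quantity for symmetric matrices of spectral norm at most $1$. If the matrices have a common orthonormal eigenbasis containing $\v$, and the step-size satisfies $\mu\le1/6$, then \cite[Theorem 2]{garber}
\begin{align}\label{eq:G1}
R_T(\v)\le\mu\sum_{t=1}^T\left(3|\v^{\top}\A_t\v|+\frac12\|\A_t\|_2^2\right)-\frac{\ln\left((\v^{\top}\z_1)^2\right)}{2\mu}.
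\end{align}
If $\v$ is just a common eigenvector and $\mu\le1/2$, then \cite[Theorem 3]{garber}
\begin{align}\label{eq:G2}
R_T(\v)\le\frac{3\mu}{2}\sum_{t=1}^T\|\A_t\|_2^2-\frac{\ln\left((\v^{\top}\z_1)^2\right)}{2\mu}.
\end{align}
The proof of \eqref{eq:G1} diagonalizes the matrices, recognizes the squared coordinates of the iterate as weights of the multiplicative weights method (MW), and translates the regret theorem for MW \cite{ahk}. The proof of \eqref{eq:G2} is direct, and is the simplest earlier proof we know. It unrolls one recursion to bound the length of $\w_{T+1}=(\I+\mu\A_T)\cdots(\I+\mu\A_1)\z_1$ from above, unrolls another to bound it from below, and then eliminates this length.

In this note we follow a single number, the overlap $|\v^{\top}\z_t|$. A round with regret $r$ multiplies it by at least $e^{\mu r-O(\mu^2)}$, and it cannot exceed $1$. This takes one display, Eq.~\eqref{eq:step}, and gives \eqref{eq:G1} and \eqref{eq:G2} together. It needs no eigenbasis, no theorem about MW and no unnormalized iterate. Compared with Garber's direct proof the saving is modest: there is one recursion instead of two and nothing to eliminate, but the same two estimates of $1+x$ are used. Section~\ref{sec:converse} and Section~\ref{sec:app} are supplements, and the proof does not depend on them.

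\begin{algorithm}[H]
\caption{Oja's Algorithm}\label{alg:oja}
\begin{algorithmic}
\STATE \textbf{Input:} step-size $\mu>0$, unit vector $\z_1\in\reals^n$
\FOR{$t=1,2,\dots$}
\STATE play $\z_t$ and receive $\A_t\in\mbS^n$
\STATE $\z_{t+1}\gets(\z_t+\mu\A_t\z_t)/\|\z_t+\mu\A_t\z_t\|_2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Notation}
We write $\mbS^n$ for the real symmetric $n\times n$ matrices, $[T]$ for $\{1,\dots,T\}$, and $x_+$ for $\max\{x,0\}$. The norm $\|\cdot\|_2$ is Euclidean on vectors and spectral on matrices. The vectors $\z_t$ of Algorithm~\ref{alg:oja} equal the vectors $\w_t/\|\w_t\|_2$ of \cite{garber}. Since the bounds divide by $\mu$ we take $\mu>0$, and we read $-\ln0$ as $+\infty$. Statements quoted from \cite{garber} refer to the arXiv version.

\section{Regret Bound via the Overlap with a Common Eigenvector}\label{sec:main}
Besides $1+x\le e^x$, we need only the following familiar estimate.

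\begin{lemma}[Lemma 1 in \cite{cms}]\label{lem:scalar}
If $x\ge-1/2$, then $1+x\ge e^{x-x^2}$.
\end{lemma}
\begin{proof}
The function $\ln(1+x)-x+x^2$ has derivative $x(1+2x)/(1+x)$, so on $[-1/2,\infty)$ it is smallest at $x=0$, where it vanishes.
\end{proof}

Let $\mu\le1/2$, let $\A_t\in\mbS^n$ satisfy $\|\A_t\|_2\le1$, and let $\v$ be a unit vector with $\A_t\v=\lambda_t\v$ for all $t$. Take the inner product of the update with $\v$. Applying Lemma~\ref{lem:scalar} in the numerator and $1+x\le e^x$ under the square root gives
\begin{equation}\label{eq:step}
\begin{split}
|\v^{\top}\z_{t+1}|
&=|\v^{\top}\z_t|\,\frac{1+\mu\lambda_t}{\sqrt{1+2\mu\z_t^{\top}\A_t\z_t+\mu^2\|\A_t\z_t\|_2^2}}\\
&\ge|\v^{\top}\z_t|\,\exp\Big(\mu\big(\lambda_t-\z_t^{\top}\A_t\z_t\big)-\mu^2\big(\lambda_t^2+\tfrac12\|\A_t\z_t\|_2^2\big)\Big).
\end{split}
\end{equation}
Since $|\v^{\top}\z_{T+1}|\le1$, the $T$ exponents add up to at most $-\ln|\v^{\top}\z_1|$. After division by $\mu$, this is the following theorem.

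\begin{theorem}\label{thm:main}
Let $\A_1,\dots,\A_T\in\mbS^n$ have spectral norm at most $1$ and a common unit eigenvector $\v$, with eigenvalues $\lambda_t=\v^{\top}\A_t\v$. For every $\mu\in(0,1/2]$ and every unit vector $\z_1$, Algorithm~\ref{alg:oja} satisfies
\begin{align*}
R_T(\v)\le\mu\sum_{t=1}^T\left(\lambda_t^2+\frac12\|\A_t\z_t\|_2^2\right)-\frac{\ln\left((\v^{\top}\z_1)^2\right)}{2\mu}.
\end{align*}
\end{theorem}

We always have $\|\A_t\z_t\|_2\le\|\A_t\|_2$. Hence $\lambda_t^2\le|\lambda_t|$ gives \eqref{eq:G1}, and $\lambda_t^2\le\|\A_t\|_2^2$ gives \eqref{eq:G2}. This completes the proof of both of Garber's bounds.

\begin{remark}
The argument is deterministic, so $\A_t$ may depend on $\z_1,\dots,\z_t$. It also applies to arbitrary real square matrices, provided $\v^{\top}\A_t=\lambda_t\v^{\top}$, $\mu\lambda_t\ge-1/2$ and $\v^{\top}\z_1\ne0$. The update is then well defined because, by induction, $\v^{\top}(\z_t+\mu\A_t\z_t)=(1+\mu\lambda_t)\v^{\top}\z_t\neq0$.
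\end{remark}

\subsection{A converse and the optimal constant}\label{sec:converse}
One might expect that treating each round separately loses something compared with an argument about the whole sequence. We now show that it does not: whatever constant is put in place of $3/2$, the bound \eqref{eq:G2} is equivalent to its one-round form.

Write $p_t=(\v^{\top}\z_t)^2$, and call an input \emph{admissible} if it satisfies the hypotheses of Theorem~\ref{thm:main} and $p_1>0$. By \eqref{eq:step}, all $p_t$ are then positive. Define
\begin{align*}
c(\mu):=\frac12+\frac{-\mu-\ln(1-\mu)}{\mu^2}=1+\frac{\mu}{3}+\frac{\mu^2}{4}+\cdots.
\end{align*}
On $(0,1/2]$ we have $1<c(\mu)\le4\ln2-3/2<1.28$.

\begin{theorem}\label{thm:converse}
Fix $n\ge2$, $\mu\in(0,1/2]$ and $C\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $R_T(\v)\le C\mu\sum_{t=1}^T\|\A_t\|_2^2-\frac{1}{2\mu}\ln p_1$ for all $T$ and all admissible inputs.
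\item[(ii)] $R_1(\v)\le C\mu\|\A_1\|_2^2+\frac{1}{2\mu}\ln(p_2/p_1)$ for all admissible one-round inputs.
\item[(iii)] $C\ge c(\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Follow the given round by $k^3$ rounds with matrix $\epsilon\v\v^{\top}$, where $\epsilon=k^{-2}$. Their squared norms add up to $1/k$. With $\beta=(1+\mu\epsilon)^2$, each added round satisfies $p_{t+1}=\beta p_t/(1-p_t+\beta p_t)$. Concavity of the logarithm gives $\ln(1-p_t+\beta p_t)\ge p_t\ln\beta$, and so
\begin{align*}
\ln(p_{t+1}/p_t)\le(1-p_t)\ln\beta\le2\mu\epsilon(1-p_t).
\end{align*}
The regret of such a round is $\epsilon(1-p_t)$. Therefore (i), with $T=k^3+1$, yields
\begin{align*}
R_1(\v)+\frac{\ln(p_{T+1}/p_2)}{2\mu}\le R_T(\v)\le C\mu\left(\|\A_1\|_2^2+\frac1k\right)-\frac{\ln p_1}{2\mu}.
\end{align*}
Each added round divides $1/p_t-1$ by $\beta$, and $\beta^{k^3}\ge1+2\mu k$. Thus $p_{T+1}\to1$ as $k\to\infty$, and (ii) follows.

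(ii)$\Rightarrow$(iii). Take $\A_1=\I-2\v\v^{\top}$ and $p_1=1/2+\mu/4$. Then $\lambda_1=-1$, $\z_1^{\top}\A_1\z_1=-\mu/2$ and $\|\A_1\z_1\|_2=1$, so the denominator in \eqref{eq:step} equals $1$. Now (ii) reads $-1+\mu/2\le C\mu+\mu^{-1}\ln(1-\mu)$, which is (iii).

(iii)$\Rightarrow$(i). For $|x|\le\mu$, the power series of the logarithm gives
\begin{align*}
x-\ln(1+x)\le x^2\sum_{j\ge2}\frac{\mu^{j-2}}{j}=\left(c(\mu)-\frac12\right)x^2.
\end{align*}
Using this in \eqref{eq:step} instead of Lemma~\ref{lem:scalar} replaces $\lambda_t^2$ in Theorem~\ref{thm:main} by $(c(\mu)-\frac12)\lambda_t^2$, and (i) follows.
\end{proof}

\section{Applications}\label{sec:app}
From here on $\z_1$ is uniform on the unit sphere and $n\ge2$. The initial overlap is controlled by a standard estimate.

\begin{lemma}\label{lem:init}
For every fixed unit vector $\v$ and every $\epsilon>0$, we have $\Pr(|\v^{\top}\z_1|\le\epsilon)\le\epsilon\sqrt n$.
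\end{lemma}
\begin{proof}
We may assume $\epsilon<1$. For $n=2$ the probability is $\frac2\pi\arcsin\epsilon\le\epsilon$. For $n\ge3$ the density of $\v^{\top}\z_1$ on $[-1,1]$ is $\kappa(1-x^2)^{(n-3)/2}\le\kappa$, where $\kappa=\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n-1}2))$. Log-convexity of $\Gamma$ gives $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$, so the probability is at most $2\kappa\epsilon\le\epsilon\sqrt{2(n-1)/\pi}$.
\end{proof}

\subsection{Online and offline leading eigenvectors}
Let $\A_1,\dots,\A_T\in\mbS^n$ have norm at most $1$ and be fixed before $\z_1$ is drawn. Suppose a leading unit eigenvector $\v$ of $\sum_t\A_t$ is an eigenvector of each $\A_t$. Given $\delta\in(0,1)$, put $L=\ln(n/\delta^2)$ and $\mu=\sqrt{L/(3T)}$, and assume $\mu\le1/2$. By \eqref{eq:G2} and Lemma~\ref{lem:init}, with probability at least $1-\delta$,
\begin{align*}
\lambda_{\max}\Big(\sum_{t=1}^T\A_t\Big)-\sum_{t=1}^T\z_t^{\top}\A_t\z_t\le\frac{3\mu T}{2}+\frac{L}{2\mu}=\sqrt{3TL}.
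\end{align*}
When every $\A_t$ equals $\A$, it follows that $\max_{t\in[T]}\z_t^{\top}\A\z_t\ge\lambda_{\max}(\A)-\sqrt{3L/T}$.

\subsection{Convex functions of commuting quadratic forms}
Let $\A_1,\dots,\A_m\in\mbS^n$ have norm at most $1$ and a common orthonormal eigenbasis $\v_1,\dots,\v_n$, and put $\mA(\x)=(\x^{\top}\A_i\x)_{i\in[m]}$. Given a convex $g:\reals^m\to\reals$, the task is to minimize $f(\x)=g(\mA(\x))$ over unit vectors. Let $G>0$ bound $\|\sum_i\g(i)\A_i\|_2$ for all subgradients $\g$ of $g$ at points of $[-1,1]^m$. Garber's method \cite[Algorithm 3]{garber} runs Algorithm~\ref{alg:oja} on the matrices
\begin{align}\label{eq:Gt}
\G_t=-\frac1G\sum_{i=1}^m\g_t(i)\A_i,\qquad\g_t\in\partial g(\mA(\z_t)).
\end{align}
His analysis uses a semidefinite relaxation and a union bound over the eigenbasis. Both can be avoided by averaging \eqref{eq:G2} with weights taken from a minimizer.

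\begin{theorem}\label{thm:convex}
Let $\delta\in(0,1)$ and $L\ge\ln(9n/\delta^2)$, and suppose $\mu=\sqrt{L/(3T)}\le1/2$. With probability at least $1-\delta$, Algorithm~\ref{alg:oja} applied to \eqref{eq:Gt} satisfies
\begin{align*}
\min_{t\in[T]}f(\z_t)-\min_{\|\x\|_2=1}f(\x)\le G\sqrt{\frac{3L}{T}}.
\end{align*}
\end{theorem}
\begin{proof}
Fix a minimizer $\x$. The weights $q_j=(\v_j^{\top}\x)^2$ sum to $1$. Each $\G_t$ has norm at most $1$ and is diagonal in the basis $\v_1,\dots,\v_n$. The subgradient inequality for $g$ gives
\begin{align*}
f(\z_t)-f(\x)\le G\left(\x^{\top}\G_t\x-\z_t^{\top}\G_t\z_t\right)=G\sum_{j=1}^nq_j\left(\v_j^{\top}\G_t\v_j-\z_t^{\top}\G_t\z_t\right).
\end{align*}
Put $Y_j=-\ln|\v_j^{\top}\z_1|$ and $Y=\sum_jq_jY_j$. Averaging over $t$ and applying \eqref{eq:G2} to each $\v_j$,
\begin{align*}
\frac1T\sum_{t=1}^Tf(\z_t)-f(\x)\le G\left(\frac{3\mu}{2}+\frac{Y}{\mu T}\right).
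\end{align*}
The right-hand side is at most $G\sqrt{3L/T}$ when $Y\le L/2$. Lemma~\ref{lem:init} gives $\Pr(Y_j>s)\le\sqrt n\,e^{-s}$. With $a=L/2-1$, Markov's inequality and convexity show that
\begin{align*}
\Pr(Y>L/2)\le\E(Y-a)_+\le\sum_{j=1}^nq_j\E(Y_j-a)_+\le\int_a^\infty\sqrt n\,e^{-s}\,ds\le\frac{e\delta}{3}<\delta.
\end{align*}
\end{proof}

\begin{remark}
Theorem 4 of \cite{garber}, in the form reached at the end of its proof, has $L=\ln(9n^2/\delta)$. Theorem~\ref{thm:convex} contains this statement for $\delta\ge1/n$. It cannot hold for all $\delta$, as the following example shows.

Take $n=2$, $m=1$, $\A_1=\v\v^{\top}$, $g(y)=-y$, $G=1$ and $\delta=36e^{-0.27T}$. That choice of $L$ gives $\mu=0.3$ and promises error at most $0.9$. The error of $\z_t$ is $1-(\v^{\top}\z_t)^2$, and each round multiplies the overlap by at most $1.3$. So all errors are at least $0.91$ whenever $|\v^{\top}\z_1|\le0.3\cdot1.3^{-T}$. This event has probability at least $(0.6/\pi)\cdot1.3^{-T}$, which exceeds $\delta$ for large $T$ because $1.3<e^{0.27}$.

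The cause is the threshold $\delta/(9n)$ for the squared overlap in \cite[Lemma 1]{garber}, which should be of order $\delta^2/n$. The deterministic bounds \eqref{eq:G1} and \eqref{eq:G2} are unaffected, and so is the order of the convergence rate.
\end{remark}

\section{Discussion and Related Work}
The closest earlier argument is \cite[Section 2.1]{garber}. The numerator and denominator in \eqref{eq:step} correspond to the two recursions treated there, and the inequality of Theorem~\ref{thm:main} occurs there as an intermediate step. We therefore claim the shorter derivation, and not that inequality. The underlying pair of scalar estimates goes back at least to the analysis of the Prod forecaster by Cesa-Bianchi, Mansour and Stoltz \cite{cms}. We have not seen the converse or the optimal constant of Theorem~\ref{thm:converse} elsewhere.

Charging the regret of each round to progress towards the comparator is also an established technique. Kivinen and Warmuth \cite{kw} and Freund and Schapire \cite{fs} analyze multiplicative updates in this way, measuring progress by relative entropy. When a common eigenbasis exists, $-\ln((\v^{\top}\z_t)^2)$ is the relative entropy between the point mass at $\v$ and the distribution formed by the squared coordinates of $\z_t$. Eq.~\eqref{eq:step} carries their approach to the sphere, where no basis is needed to state it.

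Recent work on inputs without a common eigenvector continues to use the growth of the unnormalized product. Zheng \cite{zheng} showed that every deterministic constant step-size can incur linear regret against an oblivious adversary, as conjectured in \cite{garber}. The eigenvector hypothesis therefore cannot simply be dropped. The elementary formula for $p_t$ under a repeated rank-one matrix, which we used in Theorem~\ref{thm:converse}, also appears in that paper. Buzaglo, Garber, Hazan and Shamir \cite{bghs} adapted Garber's potential argument to general positive semidefinite gains, and obtained nearly optimal expected regret with a random step-size. Our argument does not reach their setting, since the equality in \eqref{eq:step} requires $\v$ to be an eigenvector on every round.

\end{document}
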